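# How Many Hovers Reveal a Bar Tethered to Two UAVs under Multi-source Constant Disturbances?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bar carried by two drones is exposed to four lumped disturbances: a force on each drone, and a force and a moment on the bar. Xu et al. showed that the linearization at an equilibrium is unobservable from the drones' odometry and thrust once three of them are present. A mission, however, can visit several equilibria, and this work determines how many are needed. We assume exact data, taut cables, known lengths, and constant disturbances that lift neither end of the bar. For every such disturbance, almost every three hover formations determine all four disturbances and the poses locally, and almost every four determine them globally. Almost every five formations work for all such disturbances at once. None of these numbers can be lowered in the almost-everywhere statements. For a chain of $N\ge3$ links in tension, $N+1$ and $2N-1$ hovers suffice in the two global senses. The proofs rest on a structure theorem for the critical points of signed sums of distances in $\mathbb R^3$.

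## I. Introduction

### A. Motivation

Estimating a suspended payload without sensors on it requires separating its pose from the disturbances. For a bar tethered to two drones, Xu et al. [1] found that the linearized system is observable, under mild conditions, with at most two of the four lumped disturbances. With all four, the rank is 19 out of 24. Their filter therefore relies on the payload disturbances being calibrated or small.

They restrict the analysis to an equilibrium because agile excitation cannot be kept up during transportation. Yet the drones can change their relative position and settle again, and the ambiguity at the new equilibrium is a different one. This suggests a question: *can hovering alone reveal the pose and all four disturbances, and how many hovers does it take?*

### B. Related Works

Estimators without payload sensors exist for a point mass [2], a bar [1], [3], and a rigid body [4]. Swing estimation without payload parameters is treated in [5] for one drone, where observability needs ongoing oscillation. Gabellieri et al. [6] describe how parameter errors shift the equilibria of a suspended beam. We know of no earlier result on identifying all four disturbances from finitely many equilibria.

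The closest general result is Sontag's theorem [7]: if an analytic response depends on $r$ parameters, then $2r+1$ generic experiments separate all distinguishable parameters. We borrow its dimension count. The theorem does not apply directly, since the hover response is singular and multivalued. It would also ask for 19 hovers for the nine parameters of our reduced model. To reach the sharp numbers, one must control the models that agree along a whole curve or surface of hovers.

That task resembles the study of equilibria of point charges. Charges of mixed sign can have curves of equilibria [8], and finiteness for charges of one sign is proved in [9]. Harmonicity excludes surfaces of equilibria there, but our functions are only biharmonic. We use no result from [8], [9]. Our classical tools are Varignon's force polygon [10], the light-cone model of Möbius geometry [11], and semialgebraic dimension theory [12].

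### C. Contributions

Under the assumptions of Section II, we obtain the following.

- Three generic hovers give local identification, four give global identification of any given disturbance, and five give it for all disturbances simultaneously. The three generic counts are sharp.
- The global results extend to chains of $N\ge3$ links in tension.
- A nonzero signed sum of distances in $\mathbb R^3$ has no critical surface. Unless its foci are concyclic, critical curves occur in at most $2M+1$ of the $3M$ dimensions available to $M$ moving foci.

## II. Problem Formulation

This section recalls the model of [1] at equilibrium and defines the identification problem.

### A. Nominal Model

The vector $e_3$ points downward, and $\nu(x)=x/|x|$. The bar has mass $m_0$, center of mass $p_0$, unit axis $q_0$, and length $L=\rho_1+\rho_2$. Drone $i$ has mass $m_i$, position $p_i$, and thrust $u_i$. Its taut cable has length $l_i$ and direction $q_i$, and pulls on it with a force $\mu_i$ that is a positive multiple of $q_i$. Thus
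$$p_1=p_0+\rho_1q_0-l_1q_1,\qquad p_2=p_0-\rho_2q_0-l_2q_2. \tag{1}$$

### B. Disturbance Analysis

Let $d=(d_{p_0},d_{q_0},d_{p_1},d_{p_2})\in\mathbb R^{12}$, and let $y_i=-u_i-m_ige_3$. A *hover* is a solution of (1) and
$$y_i=\mu_i+d_{p_i},\qquad \mu_1+\mu_2=m_0ge_3+d_{p_0},\qquad q_0\times(\rho_2\mu_2-\rho_1\mu_1+d_{q_0})=0. \tag{2}$$
Gravity and the payload disturbances amount to two loads at the ends of the bar:
$$f_1=\frac{\rho_2(m_0ge_3+d_{p_0})+d_{q_0}}{L},\qquad f_2=\frac{\rho_1(m_0ge_3+d_{p_0})-d_{q_0}}{L}.$$

**Assumption 1.** The disturbance $d$ is the same in all hovers. It is *admissible*, meaning that $e_3^\top f_1>0$ and $e_3^\top f_2>0$.

**Remark 1.** In [1], $d_{q_0}$ is constant and is also normalized by $d_{q_0}\perp q_0$. Since the bar turns between hovers, we leave $d_{q_0}$ free in $\mathbb R^3$. Imposing the normalization at one hover only removes competitors, so the uniqueness results remain valid. The sharpness results concern the free model.

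### C. Problem Statement

The data of a hover are $(p_1,p_2,y_1,y_2)$, and its *formation* is $s=p_2-p_1$. A tuple of formations *resolves* $d$ if no other admissible disturbance reproduces the data, whichever hovers occur at these formations. The poses then follow from (1) and $q_i=\nu(y_i-d_{p_i})$.

"Almost every" means outside a closed set of measure zero. Dimensions are those of semialgebraic sets [12]. An image has dimension at most that of its source. A family has dimension at most that of its base plus that of its largest fiber.

## III. Observability Analysis

In this section, the hover equations are reduced to the gradient of a sum of distances. The main results are then stated, and their local and global parts are proved.

### A. Model Fundamentals

The last two equations in (2) say that $\mu_1=f_1-n_0q_0$ and $\mu_2=f_2+n_0q_0$, where $n_0\in\mathbb R$ is the internal force. Define the *reading* $w=y_1$, the lengths $(\ell_1,\ell_2,\ell_3)=(l_1,L,l_2)$, and the *foci*
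$$A_1=d_{p_1},\qquad A_2=A_1+f_1,\qquad A_3=A_2+f_2.$$
Then $w-A_1=\mu_1$, $w-A_2=-n_0q_0$, and $w-A_3=-\mu_2$. By (1), $s=l_1q_1-Lq_0-l_2q_2$. If $n_0\neq0$, this becomes
$$s=\nabla F_A^\sigma(w),\qquad F_A^\sigma(w)=\sum_i\sigma_i\ell_i|w-A_i|, \tag{3}$$
where $\sigma=(1,\operatorname{sign}n_0,1)$. If $n_0=0$, then $w=A_2$ and
$$|s-c_A(A_2)|=L,\qquad c_A(w)=\ell_1\nu(w-A_1)+\ell_3\nu(w-A_3). \tag{4}$$
Conversely, every solution of (3) or (4) with $w\ne A_1,A_3$ gives a hover.

The only other information in the data is $d_{p_2}=y_1+y_2-A_3$. The map $(d_{p_0},d_{q_0},d_{p_1})\mapsto A$ is an affine bijection. The problem is therefore to recover $A$ from pairs $(w,s)$. Admissibility means that $e_3^\top A_i$ increases strictly with $i$.

The same reduction applies to a chain of $N$ links in tension, with lengths $\ell_i$ and joint loads $f_1,\dots,f_{N-1}$. Force balance gives (3) with $A_1=d_{p_1}$, $A_{i+1}=A_i+f_i$, and all $\sigma_i=1$. Admissibility again means $e_3^\top f_i>0$ for all $i$.

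### B. Main Results

**Theorem 1.** Consider the two-drone-bar system with known lengths, under Assumption 1.

**(a)** For every admissible $d$ and almost every triple of formations, any hovers at these formations determine $d$ and the poses locally, as smooth functions of the data. For almost every pair of formations, any two such hovers are also explained by a three-dimensional family of disturbances with different poses.

**(b)** Every admissible $d$ is resolved by almost every quadruple of formations.

**(c)** Almost every quintuple of formations resolves all admissible $d$ simultaneously.

**(d)** Let $d$ be admissible with $f_1\not\parallel f_2$ and $|f_1|\ne|f_2|$, and let $V$ be any neighborhood of $d$. There is a nonempty open set of triples at each of which $d$ and another disturbance in $V$ give identical data. There is a nonempty open set of quadruples at each of which two distinct disturbances in $V$ give identical data.

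**Theorem 2.** Consider chains of $N\ge3$ links of known lengths, all in tension, with constant drone disturbances and constant admissible joint loads. For each value of these unknowns, almost every $N+1$ formations determine them and the shapes of the chain. Almost every $2N-1$ formations do so for all values simultaneously.

**Remark 2.** With the bar in tension, the Hessian of (3) is positive definite except on a line containing all the foci. Feasible formations thus fill an open set, and the formations may be drawn at random from any small part of it. Errors in the masses are absorbed into $d$, so locating the ends of the bar requires only the three lengths.

### C. Linearized Observability Analysis

*Proof of Theorem 1(a).* Hovers with $w=A_2$ have formations on the fixed sphere (4) and may be discarded. Let $P(x)=I-\nu(x)\nu(x)^\top$. The Jacobian of three equations (3) with respect to $A$ is, up to sign,
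$$\mathcal J=\Big[\sigma_i^{(k)}\ell_i\,P(w_k-A_i)/|w_k-A_i|\Big]_{k,i=1}^3. \tag{5}$$
Its determinant is analytic and semialgebraic in $(w_1,w_2,w_3)$ on a connected domain. We show that it is not identically zero.

Order the hovers so that $\sigma_2^{(1)}=\sigma_2^{(3)}$. Let $e$ be a unit normal to a plane containing the foci, and put $w_k=A_k+\varepsilon e$. Multiply the six rows perpendicular to $e$ by $\varepsilon$, and let $\varepsilon\to0$. These rows force a kernel vector to have the form $(x_1e,x_2e,x_3e)$. The other three rows act on $x$ with zero diagonal and off-diagonal entries $\sigma_i^{(k)}\ell_i/|A_k-A_i|$. Their determinant is
$$\frac{\ell_1\ell_2\ell_3\,(\sigma_2^{(1)}+\sigma_2^{(3)})}{|A_1-A_2|\,|A_2-A_3|\,|A_1-A_3|}\ne0.$$
So the singular triples of readings, and their triples of formations, have dimension at most 8. The inverse function theorem gives the first claim.

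It also follows that two block rows of (5) have rank 6 for almost every pair. The consistent foci then form a three-dimensional manifold near $A$. If a competitor $\tilde A$ had the same two poses, each $\tilde A_i$ would lie on both lines $w_1A_i$ and $w_2A_i$. For almost every pair these lines are distinct, which forces $\tilde A=A$. ∎

### D. Global Observability Analysis

Two models that share a hover of type (3) share a gradient, so their difference has a critical point. The following result, proved in Appendices A and B, controls such points. Straight lines count as circles.

**Proposition 1.** Let $G(w)=\sum_i\lambda_i|w-B_i|$ be a nonempty finite sum with distinct foci $B_i\in\mathbb R^3$ and nonzero real weights.

1. The critical points of $G$ form a set of dimension at most one.
2. Fix the weights and any number of foci, and let the other $M$ foci move. Consider the positions for which the foci are distinct, do not all lie on one circle, and give infinitely many critical points. These positions form a set of dimension at most $2M+1$.

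Take admissible $A\ne\tilde A$ in $(\mathbb R^3)^N$, with $N\ge3$. For all sign vectors, form $G=F_A^\sigma-F_{\tilde A}^{\tilde\sigma}$, merging coincident foci and deleting zero weights. Some focus survives. Otherwise the two sets of foci would be equal, and their ordering by height would give $A=\tilde A$.

Let $K$ consist of the critical points of these functions and the points $A_i,\tilde A_i$. Then $\dim K\le1$. Call the pair *degenerate* if $K$ is infinite.

**Lemma 1.** For fixed $A$, the degenerate $\tilde A$ have dimension at most $2N+1$. The degenerate pairs $(A,\tilde A)$ have dimension at most $4N+1$.

*Proof.* On a common circle, $M$ moving foci have at most $\min(3M,M+6)$ parameters. Together with Proposition 1, this bounds the positions with infinitely many critical points by $2M+\eta$. Here $\eta=1$ for $M\ge5$, $\eta=2$ for $M=4$, and $\eta=3$ otherwise. We treat each of the finitely many patterns of signs and coincidences separately.

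First fix $A$. If some $\tilde A_i$ is a point of $A$, then $M\le N-1$ and $2M+3\le2N+1$. Otherwise $G$ has at least three fixed foci. A common circle then leaves only $N$ parameters, and Proposition 1 gives $2N+1$.

Now let both move. Suppose there are $j$ coincidences, of which $j'$ cancel. Then $M=2N-j-j'$, and the dimension is at most
$$3j'+2M+\eta\le4N-j+\eta.$$
We have $M\ge6$ if $j=0$ and $M\ge4$ if $j=1$, so this is always at most $4N+1$. ∎

*Proof of Theorem 2 and Theorem 1(b), (c).* A common hover $(w,s)$ has $w\in K$. For the bar, call it *exceptional* if $w=A_2=\tilde A_2$. In every other case, (3) holds for at least one model, so $(A,\tilde A,w)$ leaves finitely many values of $s$. A nonexceptional common formation therefore contributes no parameter for a nondegenerate pair, and at most one for a degenerate pair.

Fix $A$ and take $k=N+1$ hovers. Exceptional formations lie on a fixed sphere and may be discarded. The remaining unresolving tuples have dimension at most
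$$\max(3N,\ 2N+1+k)=3N+2<3k.$$
This proves (b) and the first claim of Theorem 2.

Now let $A$ vary and take $k=2N-1$. Translating or positively dilating all foci and readings leaves the formations unchanged. Normalizing $A_1=0$ and $|A_2-A_1|=1$ thus removes four dimensions from each family of pairs considered here. Without exceptional hovers, the unresolving tuples have dimension at most
$$\max(6N-4,\ 4N-3+k)=6N-4<3k.$$
This completes Theorem 2.

For the bar, it remains to consider $h\ge1$ exceptional hovers among five. Four formations on a sphere of radius $L$ have $3+8<12$ parameters, so we may assume $h\le3$. Put $c=c_A(A_2)$ and $\tilde c=c_{\tilde A}(A_2)$.

If $c\ne\tilde c$, each exceptional formation lies on two distinct spheres and has at most one parameter. Pairs with $A_2=\tilde A_2$ have 11 normalized parameters, and degenerate pairs have at most 9. The totals are at most $11+h\le14$ and $9+5=14$.

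If $c=\tilde c$, each exceptional formation has two parameters. By Lemma 4 in Appendix C, these pairs have at most 8 normalized parameters, and the degenerate ones at most 6. The totals are at most $8+2h\le14$ and $6+2h+(5-h)\le14$.

Every total is below 15, which proves (c). ∎

## IV. Indistinguishable Disturbances

This section proves Theorem 1(d). We construct a mirror-image competitor and show that it survives perturbation.

### A. The Mirror Pair

Translate so that $A_2=0$, and put $t_i=|A_i|$. By hypothesis, $A_1$ and $A_3$ span a plane $\Pi_0$, and $t_1\ne t_3$. The vector $c=c_A(0)$ lies in $\Pi_0$ and is parallel to neither $A_1$ nor $A_3$.

The Apollonius sphere $|x-A_1|/t_1=|x-A_3|/t_3$ meets $\Pi_0$ in a great circle. Choose a point of this circle that is neither parallel to $c$ nor perpendicular to $A_1-A_3$. Take $x$ on the sphere, close to that point but outside $\Pi_0$.

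Let $\tilde A$ be the reflection of $A$ in $\Pi=\operatorname{span}(c,x)$. Since $\Pi\cap\Pi_0=\mathbb Rc$, we have $\tilde A\ne A$. Since $\Pi$ can be arbitrarily close to $\Pi_0$, we can make $\tilde A$ admissible and arbitrarily close to $A$.

The Apollonius condition makes $c_A(x)$ a linear combination of $x$ and $c$. The reflection therefore fixes both $c_A(0)$ and $c_A(x)$, and the map
$$\Psi(A_1,A_3)=\big(c_A(0),\,c_A(x)\big)$$
takes the same value at $A$ and $\tilde A$.

We claim that $D\Psi$ is invertible at $A$, and hence by symmetry at $\tilde A$. A kernel vector $(v_1,v_3)$ satisfies
$$\frac{\ell_1}{t_1}P(A_1)v_1=-\frac{\ell_3}{t_3}P(A_3)v_3=:b,\qquad \frac{\ell_1}{t_1}P(x-A_1)v_1=-\frac{\ell_3}{t_3}P(x-A_3)v_3=:b'.$$
Both $P(A_i)$ and $P(x-A_i)$ fix $x\times A_i$. So $b-b'$ is perpendicular to $x\times A_1$ and $x\times A_3$, and is therefore parallel to $x$. It is also perpendicular to $A_1-A_3$, which forces $b=b'$.

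Now $b$ is perpendicular to $A_1$, $A_3$, and $x$, so $b=0$. Each $v_i$ is then parallel to both $A_i$ and $x-A_i$, and vanishes.

### B. Three Hovers

Take the readings $\varepsilon z_1$, $\varepsilon z_2$, $x$, where $z_1=e_1$ and $z_2=2e_2$, with the bar in tension. For $\varepsilon>0$, a competitor $B=(B_1,\varepsilon a,B_3)$ shares these hovers if
$$L\nu(z_k-a)+c_B(\varepsilon z_k)=L\nu(z_k)+c_A(\varepsilon z_k),\quad k=1,2,$$
$$L\nu(x-\varepsilon a)+c_B(x)=L\nu(x)+c_A(x).$$
At $\varepsilon=0$, one solution is $a=0$, $(B_1,B_3)=(\tilde A_1,\tilde A_3)$.

This solution is nondegenerate. Subtracting the first two linearized equations gives $(P(e_1)-P(e_2)/2)\,\delta a=0$, so $\delta a=0$. The invertibility of $D\Psi$ then eliminates the other variations.

The solution therefore persists for small $\varepsilon>0$, and then for all nearby triples of readings. By Remark 2, the corresponding triples of formations fill an open set.

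### C. Four Hovers

Take any formations sufficiently near $s_j=c+Le_j$, $j=1,2,3$, and $s_4=c_A(x)+L\nu(x)$. By the implicit function theorem, the first three lie on a sphere of radius $L$ with a center $c'$ near $c$.

The equation $\Psi=(c',\,s_4-L\nu(x))$ has one solution near $A$ and another near $\tilde A$. By (3) and (4), both models have the hovers $(0,s_1)$, $(0,s_2)$, $(0,s_3)$, and $(x,s_4)$. ∎

## V. Worked Example

Consider the rig simulated in [1], with $l_1=l_2=\rho_1=\rho_2=1$ m, at $d=0$. Every hover with vertical cables has $w=A_2$ and $c_A(A_2)=0$. Rotating $A_1$ and $A_3$ together about $A_2$ preserves the data of all these hovers, while tilting both cables. No number of such hovers is enough, so "almost every" cannot be dropped.

In contrast, the formations $(36/13,0,0)$ m and $(3.32,0,\pm0.76)$ m, with the bar in tension, make (5) invertible. To check this, measure forces from $A_2$ in units of $m_0g/50$. The foci are $(0,0,z_i)$ with $z_i=-25,0,25$, and the readings are $(125/12,0,0)$ and $(24,0,\pm7)$. The distances to the foci are $(325,125,325)/12$, $(40,25,30)$, and $(30,25,40)$.

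Absorb $\ell_i$ into a kernel vector with blocks $(\alpha_i,\beta_i,\gamma_i)$. The matrix of reciprocal distances is invertible, so $\beta=0$. At a reading $(\rho,0,z)$, the remaining rows say that
$$\xi_i=\big((z-z_i)\alpha_i-\rho\gamma_i\big)/|w-A_i|^3$$
is proportional to $(1,-2,1)$. The symmetry $z\mapsto-z$ splits the kernel into two parts.

- Let $(\alpha_1,\gamma_1,\gamma_2)=(\alpha_3,-\gamma_3,0)$. The level hover makes $(\alpha_3,\gamma_3)$ a multiple of $(5,-12)$. At $(24,0,7)$, a nonzero multiple gives $\xi_1\xi_3<0$. So the multiple vanishes, and then $\alpha_2=0$.
- Let $(\alpha_1,\gamma_1,\alpha_2)=(-\alpha_3,\gamma_3,0)$, with $\xi=\tau(1,-2,1)$ at $(24,0,7)$. Then $(\alpha_3,\gamma_3,\gamma_2)=\tau(-18500/7,\,6000/7,\,15625/12)$. The level hover has $\xi_2=-12\tau$ and $\xi_3=(400000/7)(12/325)^3\tau\approx2.88\tau$, so $\tau=0$.

## VI. Conclusion

The unobservability found in [1] is a property of a single equilibrium. For constant admissible disturbances, three, four, and five generic hovers give local, global, and simultaneous global identification, with no agile motion and no payload sensor. These results concern exact data, and no noise study or flight test is reported. It remains open whether specially designed smaller sets of formations can work globally, and which formations are best conditioned.

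## Appendix

### A. Complex Closure of a Critical Set

Give $\mathbb R^5$ the form
$$\langle(\alpha,x,\beta),(\alpha',x',\beta')\rangle=\alpha\beta'+\beta\alpha'-2x^\top x',$$
extended bilinearly to $\mathbb C^5$. Identify $w\in\mathbb R^3$ with the null vector $W=(1,w,|w|^2)$, and $\infty$ with $(0,0,1)$. The product of two finite points is their squared distance, and $\langle W,\infty\rangle=1$.

We use three standard facts [11]. Three distinct points are linearly independent. Their span $E_\Gamma$ contains exactly the points of the circle $\Gamma$ through them. The orthogonal complement of two or more distinct points is negative definite.

The critical set of $G$ is a finite union of connected analytic semialgebraic manifolds [12]. Let $Z$ be one of positive dimension. On $Z$, the function $G$ has a constant value $-\lambda_\infty$. Let $\mathcal B$ consist of the foci, together with $\infty$ if $\lambda_\infty\ne0$. With $r_a^2=\langle W,a\rangle$, we have on $Z$
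$$\sum_{a\in\mathcal B}\frac{\lambda_a}{r_a}\,a=UW \tag{6}$$
for a scalar $U$. The first coordinate defines $U$, and the next three say that $\nabla G=0$. The last follows from $|B_i|^2=r_i^2+2w^\top B_i-|w|^2$.

Let $X\subset\mathbb{CP}^4$ be the Zariski closure of $Z$. It is irreducible, lies in the null quadric, and has complex dimension $\dim Z$ [12]. Away from the hyperplanes $a^\perp$, the condition that (6) holds for some choice of square roots is Zariski closed, because adjoining the roots is a finite cover. It therefore holds on $X^\circ=X\setminus\bigcup_a a^\perp$, which is dense in $X$.

**Lemma 2.** Let $z\in X$, and suppose that $I=\{a\in\mathcal B:\langle z,a\rangle=0\}$ is nonempty. Then one of the following holds.

1. $I=\{a\}$ and $z=a$ projectively.
2. $I=\mathcal B\cap\Gamma$ for a circle $\Gamma$, with $|I|\ge4$, and $z$ is one of the two complex null directions of $E_\Gamma^\perp$. The ratios $r_a/r_b$, for $a,b\in I$, are bounded near $z$.

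In the second case, if $|I|=4$ and $\sum\kappa_aa=0$ is the linear relation among its points, then
$$\sum_{a\in I}\lambda_a^2/\kappa_a=0. \tag{7}$$

*Proof.* Take any sequence in $X^\circ$ tending to $z$, and multiply (6) by $\varepsilon=\min_I|r_a|$. Along a subsequence, we obtain $\sum_Ic_aa=c'z$, where the $c_a=\lim\varepsilon\lambda_a/r_a$ are not all zero. This settles the case $|I|=1$.

Otherwise, $E=\operatorname{span}I$ is nondegenerate and $z\perp E$, so $c'=0$. At least four of the $c_a$ are then nonzero, and $\dim E\ge3$. The complexification of the definite space $E^\perp$ contains the null vector $z$, so $\dim E^\perp\ge2$. Hence $E=E_\Gamma$ for a circle $\Gamma$.

Three points with $c_a\ne0$ form a basis of $E$. So $r_b^2=O(\varepsilon^2)$ for every $b\in I$, which bounds the ratios.

If $|I|=4$, then $(c_a)$ is proportional to $(\kappa_a)$. Dividing $\sum\kappa_ar_a^2=0$ by $\varepsilon^2$ and passing to the limit gives (7). ∎

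By Lemma 2, each hyperplane $a^\perp$ meets $X$ in a finite set. Hence $\dim X\le1$, which proves **Proposition 1(1)**.

From now on, $X$ is a curve of degree $\delta$. Call the circles in Lemma 2 *active*. Counting the zeros of $\langle W,a\rangle$ on the normalization of $X$ gives
$$\delta=\delta_a+\sum_{\text{active }\Gamma\ni a}\delta_\Gamma. \tag{8}$$
Here $\delta_a\ge0$ counts the zeros over $a$. The number $\delta_\Gamma>0$ counts those over $E_\Gamma^\perp$, and it is the same for all $a\in\mathcal B\cap\Gamma$ because the ratios are bounded.

If a finite focus $B_i$ has $\delta_{B_i}>0$, then for some signs
$$\Big|\sum_{j\ne i}\pm\lambda_j\nu(B_i-B_j)\Big|=|\lambda_i|. \tag{9}$$
To see this, isolate the $i$th term of $\sum_j\lambda_j(w-B_j)/r_j=0$, take the bilinear square, and let $w\to B_i$ along $X^\circ$.

Call a point of $\mathcal B$ *private* if it lies on exactly one active circle.

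**Lemma 3.** Suppose that $Z$ is not contained in a circle. Then at most one point of $\mathcal B$ lies on no active circle, and each active circle has at most two private points.

*Proof.* For distinct $a,b\in\mathcal B$ and real $\xi\perp a,b$, consider the meromorphic function
$$\phi=\langle W,\xi\rangle^2/(r_a^2r_b^2).$$
Near $a$, pairing (6) with $\xi$ and with $b$ gives
$$U\langle W,\xi\rangle=O(1),\qquad U\langle W,b\rangle=\lambda_a\langle a,b\rangle/r_a+O(1).$$
Thus $\langle W,\xi\rangle=O(r_a)$, and $\phi$ has no pole over $a$. Likewise, it has none over $b$.

Suppose that $a$ and $b$ lie on no active circle. Then $\phi$ is constant for every $\xi$. Along $Z$, the projection of $W$ to $\{a,b\}^\perp$ is then $r_ar_b$ times a constant vector. So $Z$ lies in a three-dimensional subspace, and hence in a circle, a contradiction.

Now suppose that $a,b,c$ are private points of $\Gamma$. Let $W_E$ be the projection of $W$ to $E=E_\Gamma$.

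If $\delta_\Gamma=\delta$, then $r_a^2,r_b^2,r_c^2$ have the same zeros, and hence constant ratios. So $W_E$ has a fixed direction, and $Z$ again lies in a circle.

If $\delta_\Gamma<\delta$, then $c\in X$ by (8). Choose $\xi\ne0$ in $E$, perpendicular to $a$ and $b$. Over $E^\perp$ we have $\langle W,\xi\rangle=O(r_a^2)$, so $\phi$ has no poles and equals $\phi(c)$. Moreover,
$$\langle W_E,W_E\rangle=r_a^2r_b^2\left(\frac{\phi}{\langle\xi,\xi\rangle}+\frac{2}{\langle a,b\rangle}\right).$$
The bracket vanishes at the null vector $c\in E$, so it vanishes identically. Along $Z$, the real vector $W-W_E\in E^\perp$ is then null, and hence zero. This gives $Z\subset\Gamma$, a contradiction. ∎

### B. Proof of Proposition 1(2)

There are finitely many incidence patterns between $\mathcal B$ and the active circles. We fix one and place the moving foci one active circle at a time. Initially, the *known* points are the fixed foci, together with $\infty$ if it belongs to $\mathcal B$.

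Suppose the next circle has $t$ known points and $j$ new ones, so that $t+j\ge4$. Placing the new points costs at most $j+\max(0,6-2t)$ parameters.

If $t+j=4$ and $j\ge2$, condition (7) saves one parameter, provided that the weights are fixed. To verify this, parametrize the circle by a quadratic vector polynomial $\Lambda(\tau)$, with $\Lambda(\tau_a)=\gamma_aa$. Then $\kappa_a=\gamma_a/\prod_{b\ne a}(\tau_a-\tau_b)$. The left side of (7) is rational in the parameters $\tau_3,\tau_4$ of two new points. At $\tau_3=\tau_4=\tau$ it equals
$$(\tau_1-\tau_2)\left(\frac{\lambda_1^2(\tau_1-\tau)^2}{\gamma_1}-\frac{\lambda_2^2(\tau_2-\tau)^2}{\gamma_2}\right),$$
which is not identically zero.

Define the *excess* of a step as its cost minus $2j$. We obtain the following bounds.

| Known points $t$ | $0$ | $1$ | $2$ | $\ge3$ |
|---|---|---|---|---|
| Excess at most | $1$ | $0$ | $-1$ | $-j$ |

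*Case 1: $Z$ is not contained in a circle.* Fix $\lambda_\infty$, at the cost of one parameter. Always process next a circle with the largest $t$.

Consider the run of steps from a step with $t=0$ up to, but excluding, the next such step, or up to the end. If all later steps in the run had $t=1$, its last circle would have at least three private points. This contradicts Lemma 3, so the run has a first step with $t\ge2$.

Just before the preceding step, every unprocessed circle had $t\le1$. Two circles share at most two points. The step in question therefore has $t\le3$ and $j\ge1$, so its excess is at most $-1$. Consequently, the total excess is at most zero.

At most one moving focus remains unplaced. By (8), it satisfies (9). For each choice of signs, the square of the left side of (9) is a nonconstant analytic function of $B_i$. Indeed, there are at least three other foci, and $1$ and the products $|B_i-B_j|\,|B_i-B_k|$, $j<k$, are linearly independent over the rational functions of $B_i$. This focus therefore costs at most two parameters. The total is at most $2M+1$.

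*Case 2: $Z$ lies in a circle $C$.* Now $X$ is a conic. For $a\in C$, the hyperplane $a^\perp$ meets $X$ only at $a$. For $a\notin C$, it meets $X$ in two conjugate nonreal points. So the active circles partition $\mathcal B\setminus C$, and each has $\delta_\Gamma=2$. At least one exists, since the foci are not all on $C$.

Place one active circle $\Gamma$ first. Its excess is at most 1, and $\lambda_\infty$ need not be fixed: if $\infty\in\mathcal B\cap\Gamma$, then $t\ge1$ and (7) is unnecessary.

The ratios $r_a^2/r_b^2$ for $a,b\in\mathcal B\cap\Gamma$ are constant on $X$. The relation $\sum c_aa=0$ in the proof of Lemma 2 therefore gives $\sum_{\mathcal B\cap\Gamma}\pm\lambda_aa/r_a=0$ along $Z$, with fixed signs. Thus $Z$ is critical for a signed subsum involving only the foci on $\Gamma$. By Proposition 1(1), these foci leave finitely many possibilities for $C$.

Any further active circle is determined by a point of $X$, which has two real parameters, or by one known point of $\mathcal B$ on it. Its excess is therefore nonpositive. A moving focus on $C$ costs one parameter. The total is again at most $2M+1$. ∎

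### C. Hovers without Internal Force

**Lemma 4.** For the bar, the pairs with $A_2=\tilde A_2$ and $c_A(A_2)=c_{\tilde A}(A_2)$ have dimension at most 12. The degenerate ones have dimension at most 10.

*Proof.* Put $A_2=0$, which accounts for three parameters. Write $(A_1,A_3,\tilde A_1,\tilde A_3)=(t_iv_i)_{i=1}^4$, with $t_i>0$ and $|v_i|=1$. The constraint reads
$$\sum_i\beta_iv_i=0,\qquad \beta=(\ell_1,\ell_3,-\ell_1,-\ell_3).$$
If $\ell_1v_1+\ell_3v_2\ne0$, then $(v_3,v_4)$ has at most one parameter given $(v_1,v_2)$, and finitely many values in a given plane. Otherwise $v_2=-v_1$ and $v_4=-v_3$. Hence the quadruples $v$ have dimension at most 5, the coplanar ones at most 4, and the collinear ones at most 2.

This proves the first claim. It remains to bound the degenerate $(v,t)$ by 7. The collinear case gives at most 6.

*Noncoplanar case.* Here $\beta$ is the only linear relation, so any three of the $v_i$ are independent. By Appendices A and B, a degenerate pair has four points of $\{0,\infty,t_iv_i\}$ on a circle: either there is an active circle, or $Z$ and all of $\mathcal B$ lie on one circle. By independence, the four points must be the $t_iv_i$.

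Their lifts $(1,t_iv_i,t_i^2)$ are then dependent, which gives
$$\sum\beta_it_i=\sum\beta_i/t_i=0.$$
Given $t_1,t_2$, strict convexity of $1/t$ leaves at most two choices of $(t_3,t_4)$. The dimension is at most $5+2$.

*Coplanar, noncollinear case.* Fix $v$. It suffices to confine $t$ to dimension three. By the constraint, each line through $0$ contains at most two of the $v_i$.

Discard those $t$ for which two of the six points $0,\infty,t_iv_i$ coincide, or four lie on a circle other than a line through $0$. They have dimension at most three, since such a circle is fixed by three of its points and meets the ray of a fourth at most twice. For the remaining $t$, every active circle is a line through $0$, and $0\in\mathcal B$ if one exists.

Some $B=t_iv_i$ has $\delta_B>0$. If one of these four points lies on no active circle, this follows from (8). Otherwise there are two active lines. Then (8) at $0$ gives $\delta_\Gamma<\delta$ for each, and (8) at $B$ gives the claim.

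So (9) holds at $B$. Two other foci, $B'=t'v'$ and $B''=t''v''$, slide along lines that miss $B$. The mixed derivative of the square of the left side of (9) is a nonzero multiple of
$$\partial_{t'}\nu(B-B')^\top\,\partial_{t''}\nu(B-B'').$$
The two factors are nonzero vectors that rotate independently in one plane, so their product does not vanish identically. Hence (9) confines $t$ to dimension three, and the total is at most $4+3$. ∎
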